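\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\P}{\operatorname{\mathbf{P}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LX}{\mathcal{L}}

\begin{document}
\title{Two sided ergodic singular control of diffusions\\ by a running supremum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nondegenerate diffusion on the real line, with locally Lipschitz coefficients, is pushed up and down at proportional costs in order to minimize a long-run average cost. Christensen, Mordecki and Oli\'u state that reflection at two levels is optimal among all c\`adl\`ag controls, under Alvarez's monotonicity conditions and a linear lower bound on the running cost. We give a short proof that uses no free boundary problem and no transversality condition. A running supremum turns optimality among reflecting controls directly into the Hamilton--Jacobi--Bellman inequalities.

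The statement needs a correction. It holds if neither of $\pm\infty$ is an entrance boundary, and also if the volatility grows at most linearly, but it can fail for a quadratic volatility. We prove it under a condition that is necessary and sufficient. Under the same condition we recover the equations for the reflecting equilibria of the associated mean-field game.
\end{abstract}

\section{Introduction}

In the mean-field games of \citet{HMC} and \citet{LL}, a player optimizes against a population on which the player has no influence. If the criterion is a long-run average and the population settles down, what remains is an ergodic control problem with a parameter. Explicit equilibria, such as those of \citet{CDF}, therefore rest on an explicit solution of that control problem.

We are concerned with the two sided singular control of a linear diffusion. The ergodic problem was solved for Brownian motion by \citet{Karatzas}, and for classes of diffusions by \citet{Weerasinghe}, \citet{JZ} and \citet{KXYZ}. \citet{Alvarez} found the best pair of reflecting levels under monotonicity conditions on the data. The main control theorem of \citet[Theorem 2.10]{CMO} asserts that this pair is optimal among all admissible controls. Its proof, including the part taken from Alvarez, has four stages:
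\begin{enumerate}
\item The equations for the levels are solved by a case analysis.
\item A $C^2$ solution of a free boundary problem is built on these levels, and its gradient bounds are checked by a second case analysis.
\item A verification theorem is proved for the controls that satisfy a transversality condition.
\item The remaining controls are shown to have infinite cost.
\end{enumerate}

Our first aim is to shorten this argument. The second stage is replaced by one formula, the running supremum \eqref{E:g}. Its gradient bounds merely restate that no reflecting control costs less than the infimum over reflecting controls. After a truncation the resulting test function is bounded above. Verification then applies to every admissible control, and the fourth stage disappears. This determines the value for every continuous running cost $c\ge0$ that tends to infinity at $\pm\infty$. The monotonicity conditions serve only to locate the best levels, which we do by a short compactness argument.

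The theorem cannot be proved exactly as it is printed. Its hypotheses allow quadratic coefficients, and Section \ref{S:example} gives an example in which doing nothing is strictly better than reflecting at any two finite levels. Theorem \ref{T:main} proves the assertion in every case in which it is true, namely when no reflection on an unbounded interval is cheaper. This is automatic if there is no entrance boundary, or if the volatility grows at most linearly. Our second aim is to deduce, under the same condition, the description of equilibrium points in \citet[Theorem 3.4]{CMO}. We do not revisit the criteria for multiplicative costs or the $N$-player approximation given there.

The closest work in spirit is \citet{Saarinen}. For a one-sided problem without running cost, he shows that the ergodic value is the supremum of the barrier yields, with no single-peakedness condition. He also flattens a test function near a boundary at an arbitrarily small price. Our formula \eqref{E:g} is the reflection map of \citet{Skorokhod}, applied in the space variable. Its use here is a one-dimensional instance of the max-flow min-cut duality of \citet{Strang}; for linear programming formulations of singular control see \citet{KS}. The two applications of It\^o's formula below are standard; compare Theorem 3.1 and Corollary 3.5 of \citet{KXYZ}. The formulas for the cost of reflection and for its derivatives are in \citet{Alvarez}. No result from the control literature is used without proof.

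Section \ref{S:control} treats the control problem and contains the whole proof of the main theorem. Section \ref{S:game} applies it to the mean-field game, and Section \ref{S:example} presents the counterexample.

\section{Control problem}\label{S:control}

We first describe the reflecting controls and find the best finite levels. We then compare reflecting controls with arbitrary ones.

\subsection{Diffusion}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Let $\mu,\sigma\colon\R\to\R$ be locally Lipschitz, with $\sigma$ nowhere zero. The scale function $S$, with $S(0)=0$, and the speed measure $m(dx)=m'(x)\,dx$ are given by
\[
S'(x)=\exp\Big(-\int_0^x\frac{2\mu}{\sigma^2}\,dy\Big),\qquad m'=\frac{2}{\sigma^2S'}.
\]
Differentiation gives
\begin{equation}\label{E:basic}
\LX u:=\frac12\sigma^2u''+\mu u'=\frac1{m'}\Big(\frac{u'}{S'}\Big)',
\qquad \Big(\frac1{S'}\Big)'=\mu m'.
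\end{equation}
A boundary $e=\pm\infty$ is \emph{non-attracting} if $|S(e)|=\infty$. It is an \emph{entrance} boundary if, in addition, $S$ is $m$-integrable near $e$. We write $I$ for the real line together with its non-attracting boundaries.

\begin{definition}
Fix $x\in\R$. A pair $\eta=(U,D)$ of adapted, right-continuous, non-decreasing processes with $U_{0^-}=D_{0^-}=0$ is an \emph{admissible control} if $U_t$ and $D_t$ are integrable for every $t$, and
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+dU_t-dD_t,\qquad X_{0^-}=x,
\]
has a unique strong solution, which does not explode. The set of these controls is $\A$.
\end{definition}

\begin{definition}
For $a<b$ in $I$, the \emph{reflecting control} $\eta^{a,b}$ moves the state to the nearest point of $[a,b]$ at time $0$. Afterwards $U$ and $D$ are continuous, keep $X$ in $[a,b]$, and increase only when $X=a$ and $X=b$, respectively. An infinite level means that no control is used on that side.
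\end{definition}

The reflected equation has a unique strong solution (\citealp[Theorem 5.1]{Saisho}, and localization). It does not explode, because a diffusion returns to any given finite level before it can reach a non-attracting boundary \citep[Section 5.5.C]{KaSh}.

Throughout, $q_u,q_d>0$, and $c\colon\R\to[0,\infty)$ is continuous with $c(x)\to\infty$ as $|x|\to\infty$. The accumulated cost, the ergodic cost and the value are
\begin{gather*}
J_t=\int_0^tc(X_s)\,ds+q_uU_t+q_dD_t,\\
\bar J(x,\eta)=\limsup_{T\to\infty}\frac1T\E_xJ_T,\qquad G(x)=\inf_{\eta\in\A}\bar J(x,\eta).
\end{gather*}
The hypotheses of \citet{CMO} are the following. We invoke them explicitly where they are needed.

\begin{assumption}\label{A:shape}
There are $\alpha,K>0$ with $c(x)+K\ge\alpha|x|$ for all $x$. Put $\pi_1=c+q_d\mu$ and $\pi_2=c-q_u\mu$. Each $\pi_i$ is strictly decreasing to the left of some $x_i\in\R$ and strictly increasing to its right. Moreover $\pi_1(x)\to\infty$ as $x\to\infty$, and $\pi_2(x)\to\infty$ as $x\to-\infty$.
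\end{assumption}

Put $\kappa_u=q_u/S'$ and $\kappa_d=q_d/S'$ on $\R$, and $\kappa_u=\kappa_d=0$ at $\pm\infty$. For $a<b$ in $I$ define
\[
N(a,b)=\int_a^bc\,dm+\kappa_u(a)+\kappa_d(b),\qquad C(a,b)=\frac{N(a,b)}{m(a,b)},
\]
with $C(a,b)=\infty$ if $m(a,b)=\infty$. Let
\[
\Lambda=\inf\{C(a,b)\colon a<b\text{ in }I\}.
\]
Clearing the denominator in $\Lambda\le C(a,b)$ gives
\begin{equation}\label{E:cut}
\int_a^b(\Lambda-c)\,dm\le\kappa_u(a)+\kappa_d(b)\qquad\text{for all $a<b$ in $I$}.
\end{equation}
If $C(a,b)=\infty$, the left side is $-\infty$, because $c$ tends to infinity.

\begin{lemma}\label{L:cost}
If $C(a,b)<\infty$, then $\eta^{a,b}\in\A$ and $\bar J(x,\eta^{a,b})\le C(a,b)$. Equality holds if $a$ and $b$ are finite.
\end{lemma}

\begin{proof}
The initial jump costs a constant, so let $x\in[a,b]$. Write $C=C(a,b)$ and choose $u$ with
\[
\frac{u'(y)}{S'(y)}=-\kappa_u(a)+\int_a^y(C-c)\,dm=\kappa_d(b)+\int_y^b(c-C)\,dm .
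\]
Then $\LX u=C-c$, and at finite levels $u'(a)=-q_u$ and $u'(b)=q_d$. It\^o's formula gives
\[
J_t=Ct+u(x)-u(X_t)+M_t,\qquad M_t=\int_0^t(\sigma u')(X_s)\,dW_s .
\]
For finite levels, $u$ is bounded on $[a,b]$ and $M$ is a martingale, so $\bar J=C$. In general $u$ is bounded below on $[a,b]$, since $u'\le0$ near $a=-\infty$ and $u'\ge0$ near $b=\infty$. Localizing $M$ gives $\E_xJ_T\le CT+u(x)-\inf_{[a,b]}u$, which also shows that $U_T$ and $D_T$ are integrable.
\end{proof}

The next lemma is due to \citet{Alvarez}. We give a proof without cases.

\begin{lemma}\label{L:levels}
Under Assumption \ref{A:shape}, exactly one pair of real numbers $a<b$ satisfies
\begin{equation}\label{E:levels}
\pi_1(b)=\pi_2(a),\qquad \int_a^b\big(\pi_1-\pi_1(b)\big)\,dm+\frac{q_u+q_d}{S'(a)}=0 .
\end{equation}
This pair $(a^*,b^*)$ has $a^*<x_2$ and $b^*>x_1$, and it is the only minimizer of $C$ among finite levels.
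\end{lemma}

\begin{proof}
By \eqref{E:basic}, $\partial_aN=-\pi_2(a)m'(a)$ and $\partial_bN=\pi_1(b)m'(b)$. Hence
\begin{gather}
N(a,b)=\int_a^b\pi_1\,dm+\frac{q_u+q_d}{S'(a)}=\int_a^b\pi_2\,dm+\frac{q_u+q_d}{S'(b)},\label{E:N}\\
\partial_aC=\frac{m'(a)}{m(a,b)}\big(C-\pi_2(a)\big),\qquad
\partial_bC=\frac{m'(b)}{m(a,b)}\big(\pi_1(b)-C\big).\notag
\end{gather}
So \eqref{E:levels} says that $\pi_2(a)=\pi_1(b)=C(a,b)$, that is, that $(a,b)$ is a critical point of $C$.

At a critical point, \eqref{E:N} shows that $\pi_1(b)$ exceeds the $m$-average of $\pi_1$ over $(a,b)$, so $b>x_1$. Likewise $a<x_2$. Let $(a,b)$ and $(a',b')$ be critical, with values $\lambda\le\lambda'$. By monotonicity $a'\le a<b\le b'$, with $\pi_2\le\lambda'$ on $[a',a]$ and $\pi_1\le\lambda'$ on $[b,b']$. Therefore
\[
\lambda'm(a',b')=\lambda m(a,b)+\int_{a'}^a\pi_2\,dm+\int_b^{b'}\pi_1\,dm
\le\lambda'm(a',b')-(\lambda'-\lambda)m(a,b).
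\]
Thus $\lambda=\lambda'$, and the two points coincide.

Now take any $n\ge1$ with $\pi_1(n),\pi_2(-n)>C(0,1)$. Since $C$ blows up at the diagonal, it has a minimum on $\{-n\le a<b\le n\}$, of value at most $C(0,1)$. The formulas for the derivatives exclude $a=-n$ and $b=n$, so the minimizer is a critical point. By uniqueness it does not depend on $n$.
\end{proof}

\subsection{Optimality within $\A$}

The lower bound for $G$ comes from a test function that is bounded above. Such a function needs no transversality condition.

\begin{lemma}[Verification]\label{L:verification}
Let $\lambda\in\R$. Suppose that $u\in C^1(\R)$ is bounded above, that $u'$ is locally Lipschitz, and that
\begin{equation}\label{E:hjb}
\LX u+c\ge\lambda\quad\text{a.e.},\qquad -q_u\le u'\le q_d .
\end{equation}
Then $\E_xJ_T\ge\lambda T+u(x)-\sup u$ for all $\eta\in\A$ and $T>0$. In particular $G(x)\ge\lambda$.
\end{lemma}

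\begin{proof}
It\^o's formula holds for every semimartingale and every $C^1$ function with absolutely continuous derivative, with any Borel version of the second derivative \citep[Theorem IV.71]{Protter}. Take a version of $u''$ for which \eqref{E:hjb} holds everywhere. By the bounds on $u'$, the control changes $u(X)$ by at least $-q_u\,dU-q_d\,dD$, whether it acts continuously or by jumps. Hence, for $0^-\le s\le t$,
\begin{equation}\label{E:path}
J_t-J_s\ge\lambda(t-s)+u(X_s)-\sup u+M_t-M_s,
\end{equation}
where $M=\int(\sigma u')(X)\,dW$ is a continuous local martingale. Take $s=0^-$ and $t=T\wedge\tau_n$, where $\tau_n\uparrow\infty$ localizes $M$. Take expectations, use $J_T\ge J_{T\wedge\tau_n}$, and let $n\to\infty$.
\end{proof}

\begin{proposition}\label{P:test}
For every $\lambda<\Lambda$ there is a function $u$ as in Lemma \ref{L:verification}.
\end{proposition}

\begin{proof}
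We look for $u(x)=\int_0^xh\,dS$ with $h$ locally Lipschitz. By \eqref{E:basic}, the inequalities \eqref{E:hjb} become
\begin{equation}\label{E:h}
h'\ge(\lambda-c)m'\quad\text{a.e.},\qquad -\kappa_u\le h\le\kappa_d .
\end{equation}

\emph{The running supremum.} For $x\in\R$ put
\begin{equation}\label{E:g}
g(x)=\sup_{a\in I,\ a\le x}\Big\{\int_a^x(\Lambda-c)\,dm-\kappa_u(a)\Big\}.
\end{equation}
The choice $a=x$ gives $g\ge-\kappa_u$, and \eqref{E:cut} gives $g\le\kappa_d$. Moreover, $g(x)-\int_0^x(\Lambda-c)\,dm$ is the running supremum of a function that is $C^1$ on $\R$. It is therefore non-decreasing and locally Lipschitz. So $g$ satisfies \eqref{E:h}, even with $\Lambda$ in place of $\lambda$.

\emph{The truncation.} It remains to make $u$ bounded above. Choose $r>0$ with $c(x)\ge\Lambda$ for $|x|\ge r$. Let $\ell=g$ on $[-r,r]$, and continue $\ell$ to both sides by $\ell'=(\lambda-c)m'$. Define
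\[
h=\operatorname{median}(g,\ell,0).
\]
This function is locally Lipschitz and equals $g$ on $[-r,r]$. Elsewhere $h'$ is almost everywhere one of $g'$, $\ell'$ and $0$, and each of these is at least $(\lambda-c)m'$. Since $h$ lies between $g$ and $0$, it satisfies \eqref{E:h}.

Since $h$ also lies between $\ell$ and $0$, the function $u$ is bounded above provided that
\[
\int_r^\infty\ell^+\,dS<\infty\qquad\text{and}\qquad\int_{-\infty}^{-r}\ell^-\,dS<\infty .
\]
As $\ell$ decreases on both half-lines, both integrands are bounded. This settles an end at which $S$ is finite. An end at which $S$ is infinite belongs to $I$. In that case \eqref{E:cut} with $b=\infty$, respectively \eqref{E:g} with $a=-\infty$, gives
\[
g(r)+\int_r^\infty(\Lambda-c)\,dm\le0,\qquad\text{respectively}\qquad
g(-r)-\int_{-\infty}^{-r}(\Lambda-c)\,dm\ge0 .
\]
Because $\lambda<\Lambda$, it follows that $\ell(\infty)<0$, respectively $\ell(-\infty)>0$. So the integrand vanishes near that end.
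\end{proof}

\begin{theorem}\label{T:main}
For every $x\in\R$ we have $G(x)=\Lambda$. Suppose in addition that Assumption \ref{A:shape} holds, and let $(a^*,b^*)$ be the solution of \eqref{E:levels}.
\begin{itemize}
\item[\rm(a)] The reflecting control $\eta^{a^*,b^*}$ is optimal within $\A$ if and only if
\begin{equation}\label{E:tail}
C(a,b)\ge C(a^*,b^*)\quad\text{for all $a<b$ in $I$ with $a=-\infty$ or $b=\infty$}.
\end{equation}
\item[\rm(b)] Condition \eqref{E:tail} can fail only if one of $\pm\infty$ is an entrance boundary near which $S'$ is bounded and $\sigma(x)$ is not $O(|x|)$.
\end{itemize}
In particular, $\eta^{a^*,b^*}$ is optimal within $\A$ if there is no entrance boundary, or if $\sigma$ grows at most linearly.
\end{theorem}

\begin{proof}
Lemma \ref{L:cost} gives $G(x)\le\Lambda$. Proposition \ref{P:test} and Lemma \ref{L:verification} give $G(x)\ge\Lambda$.

(a) The control $\eta^{a^*,b^*}$ costs $C(a^*,b^*)$. By Lemma \ref{L:levels}, this equals $\Lambda$ exactly when \eqref{E:tail} holds.

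(b) Suppose that $C(a,b)<C(a^*,b^*)$ for an unbounded interval. If $S'$ were unbounded near each infinite endpoint, we could approach that endpoint by finite levels along which $1/S'\to0$. Then $C(a,b)$ would be a limit of costs of finite levels, contrary to Lemma \ref{L:levels}. So $S'$ is bounded near an infinite endpoint, say $b=\infty$. From $C(a,b)<\infty$ and $c+K\ge\alpha|x|$ we get $\int_0^\infty x\,m(dx)<\infty$. As $S(x)=O(x)$, the boundary is an entrance. As $m'=2/(\sigma^2S')$, we also get $\int_0^\infty x\,\sigma(x)^{-2}\,dx<\infty$, so $\sigma(x)$ is not $O(x)$.
\end{proof}

\begin{remark}
The ratio $C(a,b)$ is a weighted Cheeger ratio. In that language \eqref{E:cut} is the cut condition, and $g$ is a flow with capacities $\kappa_u$ and $\kappa_d$ in the two directions. This is why the construction needs neither the optimal levels nor smooth fit.
\end{remark}

\section{Mean-field game problem}\label{S:game}

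This section is an application and plays no part in the proof of Theorem \ref{T:main}. The running cost is now a continuous function $c\colon\R^2\to[0,\infty)$ such that $c(\cdot,y)$ satisfies Assumption \ref{A:shape} for every $y$. We also fix a continuous function $f\colon\R\to\R$.

\begin{definition}
Let $a<b$ be real, let $X^{a,b}$ be the state under $\eta^{a,b}$, and put $y_t=\E_xf(X_t^{a,b})$. The pair $(a,b)$ is an \emph{equilibrium point} if $\eta^{a,b}$ minimizes over $\A$ the cost
\begin{equation}\label{E:game}
\limsup_{T\to\infty}\frac1T\E_x\Big(\int_0^Tc(X_t,y_t)\,dt+q_uU_T+q_dD_T\Big).
\end{equation}
\end{definition}

The law of $X_t^{a,b}$ converges in total variation to the normalized restriction of $m$ to $[a,b]$ \citep[Theorem V.54.5]{RW}. Hence
\[
y_t\to\bar y:=\frac1{m(a,b)}\int_a^bf\,dm .
\]

\begin{theorem}\label{T:game}
If $(a,b)$ is an equilibrium point, then it solves \eqref{E:levels} for the running cost $c(\cdot,\bar y)$. The converse holds if $c(\cdot,\bar y)$ satisfies \eqref{E:tail}. In particular it holds if there is no entrance boundary, or if $\sigma$ grows at most linearly.
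\end{theorem}

\begin{proof}
For $\delta\ge0$ put $c_\delta(x)=\min_{|y-\bar y|\le\delta}c(x,y)$, and let $C_\delta$ and $\Lambda_\delta$ be the corresponding quantities of Section \ref{S:control}. By uniform continuity and Lemma \ref{L:cost}, reflection at finite levels $s<t$ has cost $C_0(s,t)$ in \eqref{E:game}. The first claim thus follows from Lemma \ref{L:levels}. For the converse it suffices to show that \eqref{E:game} is at least $\Lambda_0$ for every control.

Fix $\lambda<\Lambda_0$. For $n$ large, the following strict inequalities hold at $y=\bar y$, and hence for all $y$ near $\bar y$:
\begin{gather*}
\pi_i(\pm n,y)>\pi_i(\pm(n-1),y)\quad(i=1,2),\\
\pi_1(n,y)>\lambda,\qquad\pi_2(-n,y)>\lambda,\qquad c(\pm n,y)>\lambda .
\end{gather*}
For these $y$, the functions $\pi_1(\cdot,y)$ and $\pi_2(\cdot,y)$ decrease on $(-\infty,-n]$ and increase on $[n,\infty)$. So does their convex combination $c(\cdot,y)$. By Dini's theorem, $c_\delta$ tends to infinity at $\pm\infty$ when $\delta$ is small, so Section \ref{S:control} applies to it.

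We claim that $\Lambda_\delta\ge\lambda$ for small $\delta$. It is enough to show that
\[
\Phi_\delta(s,t):=\int_s^t(\lambda-c_\delta)\,dm-\kappa_u(s)-\kappa_d(t)<0\qquad\text{for all $s<t$ in $I$}.
\]
This is clear if $s\ge n$ or $t\le-n$. Otherwise, moving a finite $t>n$ to $n$, or a finite $s<-n$ to $-n$, increases $\Phi_\delta$, by \eqref{E:basic}. We may therefore restrict to the compact set of pairs $s\le t$ in $I$ with $s\in[-n,n]\cup\{-\infty\}$ and $t\in[-n,n]\cup\{\infty\}$. There the functions $\Phi_\delta$ are continuous, with values in $[-\infty,\infty)$, and they decrease to $\Phi_0<0$ as $\delta\downarrow0$. Dini's theorem proves the claim.

Fix such a $\delta>0$, and choose $t_0$ with $c(\cdot,y_t)\ge c_\delta$ for $t\ge t_0$. Given $\lambda'<\lambda$, apply Proposition \ref{P:test} to $c_\delta$ and $\lambda'$. Use \eqref{E:path} from time $t_0$ on the event $B=\{|X_{t_0}|\le k\}$, localizing as before. This shows that \eqref{E:game} is at least $\lambda'\P_x(B)$. Let $k\to\infty$, then $\lambda'\uparrow\lambda$, and finally $\lambda\uparrow\Lambda_0$.
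\end{proof}

\section{Example}\label{S:example}

We show that condition \eqref{E:tail} cannot be omitted. Take
\[
\mu=0,\qquad\sigma(x)=1+x^2,\qquad c(x)=|x|,\qquad q_u=q_d=1 .
\]
The coefficients are locally Lipschitz, and Assumption \ref{A:shape} holds with $\pi_1=\pi_2=|x|$. Here $S(x)=x$ and $m(dx)=2(1+x^2)^{-2}\,dx$, so that $m(\R)=\pi$ and $\int c\,dm=2$. Both boundaries are entrance boundaries, and the uncontrolled process does not explode.

For all finite $a<b$ we have
\[
C(a,b)>\frac{q_u+q_d}{m(\R)}=\frac2\pi=C(-\infty,\infty).
\]
By Lemma \ref{L:cost}, the zero control is strictly better than reflection at any two finite levels. Explicitly, \eqref{E:levels} reduces to $a^*=-b^*$ and $b^*\arctan b^*=1$. Thus $\eta^{a^*,b^*}$ costs $b^*\approx1.16$, while the zero control costs at most $2/\pi\approx0.64$.

There is also a direct check. The function $\varphi(x)=\frac12\log(1+x^2)\ge0$ satisfies $\LX\varphi=\frac12(1-x^2)\le1-|x|$. Without control, therefore, $\E_x\int_0^T|X_t|\,dt\le T+\varphi(x)$, and the ergodic cost is at most $1<b^*$.

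Hence Theorem 2.10 of \citet{CMO} fails for these data. So does the sufficiency part of their Theorem 3.4, with $c(x,y)=|x|$. The step that breaks down is the removal of the localization in their verification theorem (Theorem 2.8). Their test function grows linearly and $X$ is here a strict local martingale, so the expectation of the stopped test function does not converge to that of the unstopped one. The truncation in Proposition \ref{P:test} avoids this limit.

\end{document}
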